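# A Short Proof of Ensemble Minimaxity for Multivariate Normal Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the theorem of Brown, Nie and Xie on ensemble minimax shrinkage estimators of a heteroscedastic normal mean. We first compare each data point with its radial projection onto one fixed ellipsoid. This produces a pointwise inequality whose expectation is the required risk bound, and it shows that the symmetry hypothesis of the theorem is unnecessary. We then apply the same inequality when the variances contain an unknown scale, and obtain their results for that case under weaker conditions.

*AMS subject classifications:* 62C12, 62C20.

*Keywords and phrases:* ensemble risk, empirical Bayes, James-Stein estimation, heteroscedasticity, radial projection.

## 1. Introduction

Let $X_i\sim N(\theta_i,\sigma_i^2)$, $i=1,\dots,p$, be independent, with all $\sigma_i^2>0$. An estimator $\delta$ of $\theta=(\theta_1,\dots,\theta_p)$ has quadratic risk
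$$R(\theta,\delta)=\sum_{i=1}^p E_\theta(\delta_i-\theta_i)^2 .$$
For equal variances and $p\ge3$, the shrinkage estimator of James and Stein (1961) improves on $X$. For unequal variances it can fail to be minimax (Brown, 1975). The empirical Bayes approach of Efron and Morris (1973) suggests judging an estimator instead by its ensemble risk, the average of $R(\theta,\delta)$ over $\theta\sim N_p(0,\tau^2I)$.

The main result of Brown, Nie and Xie (2011, Theorem 3.1) gives five conditions under which $\delta_i=(1-h_i(X))X_i$ is minimax for this risk. Their proof passes to chi-squared and Dirichlet coordinates, conditions on the Dirichlet vector, applies the covariance inequality conditionally, and bounds one of the resulting factors by a supremum. Maruyama, Brown and George (2022) give a more explicit criterion for a narrower class of estimators, using the same conditioning and the same inequality. We know of no other proof.

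Here the supremum is taken first. The resulting bound on the excess loss changes sign across a single ellipsoid, and comparison with that ellipsoid reduces the theorem to the deterministic inequality (3.2). No Dirichlet coordinates, conditioning on the direction, or covariance inequality are needed, and one of the five conditions is never used.

The original proof is not long, so the saving is most visible when the variances are estimated. There, Brown, Nie and Xie use five applications of the covariance inequality, one of them inside a change-of-measure lemma, together with a limiting argument. We multiply (3.2) by the variance estimate and take the expectation.

Several ingredients are borrowed. The reduction to single coordinates through the posterior mean, the supremum over directions, and the independence of length and direction are all used by Brown, Nie and Xie. Freezing a monotone factor at the point where another factor changes sign is a classical device. It gives one of the standard proofs of the covariance inequality, and it appears in shrinkage estimation in Baranchik (1970). Our contribution is to apply it after taking the supremum and before taking any expectation over the data.

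Section 2 contains the definitions and the two elementary facts about the normal model that we need. Section 3 proves the theorem and applies it to James-Stein-type estimators. Section 4 treats unknown variances.

## 2. Ensemble Minimaxity

From now on $\theta\sim N_p(0,\tau^2I)$ with $0<\tau^2<\infty$, and $E$ refers to the joint distribution of $\theta$ and the data. The ensemble risk is $\overline R_{\tau^2}(\delta)=E\|\delta-\theta\|^2$. An estimator is *ensemble minimax* if it minimizes $\sup_{\tau^2}\overline R_{\tau^2}(\delta)$. Write
$$v_i=\tau^2+\sigma_i^2,\qquad B_i=\frac{\sigma_i^2}{v_i},\qquad q(x)=\sum_{j=1}^p\frac{x_j^2}{v_j},\qquad W=q(X).$$

The first fact is the usual posterior distribution
$$\theta_i\mid X\sim N\big((1-B_i)X_i,\ (1-B_i)\sigma_i^2\big). \tag{2.1}$$
It shows that every estimator has ensemble risk at least $\sum_i(1-B_i)\sigma_i^2$, which tends to $\sum_i\sigma_i^2$ as $\tau^2\to\infty$. Hence $\delta$ is ensemble minimax whenever
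$$E(\delta_i-\theta_i)^2\le\sigma_i^2\qquad\text{for all } i \text{ and all } \tau^2. \tag{2.2}$$

The second fact is that $W\sim\chi^2_p$ is independent of $X/\sqrt W$. Indeed, $(X_j/\sqrt{v_j})_{j\le p}$ is a standard normal vector, so its length and direction are independent.

## 3. Main Result on Ensemble Minimaxity

In this section the variances are known. We prove the general theorem and then deduce the criteria for particular estimators.

### 3.1. General Theory

For a measurable function $h_i:\mathbb R^p\setminus\{0\}\to\mathbb R$, define its envelope by
$$H_i(w)=\sup\{h_i(x):q(x)=w\},\qquad w>0 .$$
Like $q$, the envelope depends on $\tau^2$.

**Theorem 3.1.** *Let $\delta_i(X)=(1-h_i(X))X_i$. Suppose that for every $i$ and every $x\ne0$,*

(a) *$h_i(x)\ge0$;*

(b) *$h_i(sx)$ is nonincreasing in $s>0$;*

(c) *$s^2h_i(sx)$ is nondecreasing in $s>0$;*

(d) *$EH_i(W)\le 2B_i$ for every $\tau^2$.*

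*Then (2.2) holds, so $\delta$ is ensemble minimax.*

**Proof.** Fix $i$ and $\tau^2$, and drop the subscript from $h_i$, $H_i$ and $B_i$. Put $g(x)=h(x)x_i^2$ and $g(0)=0$. By (2.1), $E(X_i-\theta_i\mid X)=BX_i$, so expanding the square gives
$$E[(\delta_i-\theta_i)^2\mid X]=E[(X_i-\theta_i)^2\mid X]+g(X)\,[h(X)-2B]. \tag{3.1}$$

By (a) and (c), $g(sx)$ is nonnegative and nondecreasing in $s\ge0$. By (b), $H$ is nonincreasing. By (d), both $H$ and
$$w_0=\inf\{w>0:H(w)\le2B\}$$
are therefore finite. Let $x^*=\sqrt{w_0/q(x)}\;x$ be the radial projection of $x$ onto the ellipsoid $\{q=w_0\}$, which is the origin if $w_0=0$.

Inside the ellipsoid, $H(q(x))>2B$ and $g(x)\le g(x^*)$. Outside it, $H(q(x))\le2B$ and $g(x)\ge g(x^*)$. On it, $x=x^*$. Thus for every $x\neq0$,
$$g(x)\,[h(x)-2B]\ \le\ g(x)\,[H(q(x))-2B]\ \le\ g(x^*)\,[H(q(x))-2B]. \tag{3.2}$$

The variable $g(X^*)$ is bounded, because $H$ is finite. It is a function of $X/\sqrt W$, so it is independent of $W$. Inserting (3.2) in (3.1) and taking expectations,
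$$E(\delta_i-\theta_i)^2\ \le\ \sigma_i^2+Eg(X^*)\,[EH(W)-2B]\ \le\ \sigma_i^2. \qquad\square$$

**Remarks.** Theorem 3.1 contains the theorem of Brown, Nie and Xie in full. Their condition (2) requires $h_i$ to depend only on $X_1^2,\dots,X_p^2$, so that it is a function of $W$ and the vector $T$ with entries $T_j=X_j^2/(v_jW)$. Replacing $X$ by $sX$ fixes $T$ and multiplies $W$ by $s^2$, and their supremum over $T$ is $H_i(W)$. Their conditions (1), (3), (4) and (5) are therefore (a), (b), (c) and (d). Their condition (2) has been dropped.

The proof uses only three properties of $H_i$: it is nonincreasing, it satisfies $h_i(x)\le H_i(q(x))$, and it satisfies (d). So (b) and (d) may together be replaced by the existence, for each $\tau^2$, of any function with these properties.

### 3.2. Ensemble Minimaxity of James-Stein-type Estimators

For the usual estimators, (d) can be checked at a single point.

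**Corollary 3.1.** *Let $p\ge3$ and assume (a)–(c). Suppose that for all $i$ and $\tau^2$, the function $wH_i(w)$ is finite and concave, and $H_i(p-2)\le2B_i$. Then $\delta$ is ensemble minimax.*

**Proof.** A supporting line of $wH_i(w)$ at any $w_1>0$ gives constants $\alpha,\beta$ such that
$$H_i(w)\le\alpha+\beta/w\quad\text{for all }w>0,\ \text{with equality at }w_1. \tag{3.3}$$
Take $w_1=p-2$. Since $E(1/W)=1/(p-2)$, we get $EH_i(W)\le H_i(p-2)\le 2B_i$. $\square$

The next statement is Corollaries 3.2 and 3.3 of Brown, Nie and Xie. We include it because its calculation is reused in Section 4. Let $\sigma_{\min}^2=\min_j\sigma_j^2$ and $\rho_i=\sigma^2_{\min}/\sigma_i^2$.

**Corollary 3.2.** *Let $p\ge3$, $\kappa=p-2$ and $0\le\lambda_i\le2\kappa$. The estimator*
$$\delta_i=\left(1-\frac{\lambda_i\sigma_i^2}{\nu_i\sigma_i^2+\|X\|^2}\right)X_i$$
*is ensemble minimax if, for every $i$,*
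$$\nu_i\ge(\lambda_i/2-\kappa\rho_i)_+ . \tag{3.4}$$
*Its positive-part version, in which the multiplier of $X_i$ is truncated at zero, is ensemble minimax if, for every $i$,*
$$\nu_i\ge\big(\lambda_i-\kappa(1+\rho_i)\big)_+ . \tag{3.5}$$

**Proof.** The factor $h_i(x)=\lambda_i\sigma_i^2/(\nu_i\sigma_i^2+\|x\|^2)$ and its truncation $\min(h_i,1)$ both satisfy (a)–(c). Their envelopes are
$$H_i(w)=\frac{\lambda_i\sigma_i^2}{\nu_i\sigma_i^2+(\tau^2+\sigma_{\min}^2)w}$$
and $\min(H_i,1)$. Each becomes concave when multiplied by $w$, so we may use Corollary 3.1. The inequality $H_i(\kappa)\le2B_i$ reads
$$(2\kappa-\lambda_i)\tau^2+(2\nu_i-\lambda_i)\sigma_i^2+2\kappa\sigma_{\min}^2\ge0. \tag{3.6}$$
The left side is nondecreasing in $\tau^2$. Under (3.4) it is nonnegative at $\tau^2=0$, which proves the first claim. Under (3.5) it is nonnegative at $\tau^2=\sigma_i^2$. This proves the second claim, because $\min(H_i,1)\le1\le2B_i$ when $\tau^2\le\sigma_i^2$. $\square$

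**Remark.** Corollary 3.1 also gives Theorem 3.1 of Maruyama, Brown and George (2022). They take $h_i(x)=c_i\phi(z)/z$, where $z=\sum_jc_jx_j^2/\sigma_j^2$ and $0<c_j\le1$. The function $\phi$ is nonnegative, nondecreasing and concave, and $\phi(z)/z$ is nonincreasing. Conditions (a)–(c) then hold. With $a_j=c_j/B_j$, the envelope is $H_i(w)=c_i\phi(a_{\min}w)/(a_{\min}w)$. For $p\ge 3$, ensemble minimaxity therefore follows from
$$\phi\big((p-2)a_{\min}\big)\le2(p-2)\,\frac{a_{\min}}{a_{\max}}\qquad\text{for all }\tau^2 .$$
Their condition has $\phi(p\,a_{\min})$ on the left and so implies this one.

## 4. Extension to the Unknown Variances Case

Now let $\sigma_i^2=\sigma^2\gamma_i$, with $\gamma_i>0$ known and $\sigma^2$ unknown. We also observe $M\sim\sigma^2\chi^2_m/m$, independent of $(X,\theta)$. The posterior (2.1) is unchanged by conditioning on $M$. Hence (2.2), if it holds for all $\sigma^2$, gives ensemble minimaxity at every value of $\sigma^2$, and we use the term in this sense.

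**Theorem 4.1.** *Let $\delta_i=(1-h_i(X/\sqrt M))X_i$, where each $h_i$ satisfies (a)–(c). Then $\delta$ is ensemble minimax if, for all $i$, $\sigma^2$ and $\tau^2$,*
$$E[M\,H_i(W/M)]\le2B_i\sigma^2 . \tag{4.1}$$

**Proof.** Keep the notation of the proof of Theorem 3.1. Like (d), condition (4.1) makes $H$ and $w_0$ finite, so (3.2) holds. With $Y=X/\sqrt M$, expanding the square gives
$$E[(\delta_i-\theta_i)^2\mid X,M]=E[(X_i-\theta_i)^2\mid X]+M\,g(Y)\,[h(Y)-2B].$$
Apply (3.2) at $Y$. Since $q(Y)=W/M$, and $Y^*=X^*$ is independent of $(W,M)$,
$$E(\delta_i-\theta_i)^2\le\sigma_i^2+Eg(X^*)\,\big\{E[M\,H(W/M)]-2B\sigma^2\big\}\le\sigma_i^2. \qquad\square$$

Corollary 3.2 now carries over with only a change in $\kappa$. Note that $\rho_i=\min_j\gamma_j/\gamma_i$ is still known.

**Corollary 4.1.** *Let $p\ge3$, $m\ge1$, $\kappa=m(p-2)/(m+2)$ and $0\le\lambda_i\le2\kappa$. The estimator*
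$$\delta_i=\left(1-\frac{\lambda_iM\gamma_i}{\nu_iM\gamma_i+\|X\|^2}\right)X_i$$
*is ensemble minimax under (3.4), and its positive-part version is ensemble minimax under (3.5).*

**Proof.** Take $h_i(y)=\lambda_i\gamma_i/(\nu_i\gamma_i+\|y\|^2)$, or its minimum with $1$. As before, (a)–(c) hold and $wH_i(w)$ is concave. Use (3.3) with $w_1=\kappa/\sigma^2$. Since $EM=\sigma^2$ and $E(M^2/W)=\sigma^4/\kappa$,
$$E[M\,H_i(W/M)]\le\alpha\sigma^2+\beta\sigma^4/\kappa=\sigma^2H_i(\kappa/\sigma^2).$$
Here $H_i(\kappa/\sigma^2)$ equals $\lambda_i\sigma_i^2/[\nu_i\sigma_i^2+(\tau^2+\sigma_{\min}^2)\kappa]$, or its minimum with $1$. This is at most $2B_i$ by the calculation at (3.6), which is valid for any $\kappa>0$. Thus (4.1) holds. $\square$

Corollary 4.1 contains Theorems 4.1 and 4.2 of Brown, Nie and Xie. Those theorems have the same range for $\lambda_i$, but they require $m\ge3$, and their lower bounds on $\nu_i$ are $(m+2)/(m-2)$ times those in (3.4) and (3.5).
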